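# A corrected infeasible quasi-Newton bundle method for nonsmooth convex programming and a short proof of its convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Guo and Pang proposed an infeasible quasi-Newton bundle method for minimizing a finite convex function $f$ subject to a finite convex constraint $c\leqslant 0$ satisfying Slater's condition. Their main theorem asserts that every cluster point of the iterates is optimal when $f$ and $c$ are bounded below and the quasi-Newton matrices and their inverses are bounded. We show that this theorem is false as stated, so no proof of it can be given. It remains false if the improvement function is held fixed during the line search. We then modify the line search step and give a short, self-contained proof that every cluster point of the modified method is optimal. Convexity and Slater's condition are retained, but none of the boundedness assumptions is needed.

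**Keywords** Nonsmooth optimization, convex constraint, improvement function, bundle method, proximal gap, counterexample

## 1 Introduction

Nonsmooth optimization problems arise whenever a worst case is taken. A cost maximized over several scenarios, or a system of inequalities written as a single maximum, usually has kinks even when the data are smooth. For convex data this leads to

$$\text{minimize}\quad f(x)\quad\text{s.t.}\quad c(x)\leqslant 0, \tag{1}$$

where $f,c:\mathbb R^n\to\mathbb R$ are convex, and hence continuous. Throughout the paper we assume Slater's condition: $c(\hat x)<0$ for some $\hat x$. An oracle supplies the value and one subgradient of each function at any point.

Bundle methods can treat (1) without a penalty parameter by means of the improvement function

$$h_x(y)=\max\{f(y)-f(x),\,c(y)\},\qquad y\in\mathbb R^n;$$

see Kiwiel [3]. Sagastizábal and Solodov [7] used it in a proximal bundle method whose iterates may be infeasible. For unconstrained problems, Mifflin, Sun and Qi [4] applied a quasi-Newton line search to bundle approximations of the Moreau-Yosida regularization. Shen, Guo and Pang combined these two methods and stated the following result.

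**Assertion** [9, Theorem 4.2] *If $f$ and $c$ are bounded below, and the quasi-Newton matrices $B_k$ and their inverses are uniformly bounded, then every cluster point of the sequence generated by* [9, Algorithm 3.1] *solves Problem* (1).

Our aim is a simple proof of this result, but the result must first be corrected. The printed algorithm, applied to $\min\{x^2\mid x^2-1\leqslant0\}$ from $x^0=1$, can converge to a point of $[239/240,1]$ with $B_k=1$ for all $k$. The commentary in [9, Note 2] suggests a second reading of the line search, and under that reading the method can cycle through three nonoptimal points. We know of no earlier correction.

We therefore prove the conclusion of the Assertion for a method with a modified line search step. The improvement function is held fixed during the search. If the accepted trial point does not decrease this function enough, it is replaced by its approximate proximal point, which has already been computed. The search direction, the accuracy test at the iterates and the matrix update are those of [9].

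The ingredients have precedents.

- Following a line search on an envelope by a proximal step, so that convergence does not depend on the direction, is an idea used by Stella, Themelis and Patrinos [10] for the forward-backward envelope.
- The alternative "either $c$ keeps decreasing, or the iterates become feasible and $f$ decreases" comes from phase I–phase II methods [5, 6] and from [7].
- We measure progress by the proximal gap, as Díaz and Grimmer [2] do without constraints. It serves as an optimality function in the manner of [5, 6].

The closest recent argument is that of Sempere, de Oliveira and Royset [8, Theorem 4.1], for a proximal method in a more general nonconvex setting. It uses the same alternative, assumes bounded iterates, and passes to the limit by epigraphical nesting. Here the limit is taken in one lower semicontinuous function. No result from these papers is needed in our proofs.

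Section 2 introduces the proximal gap and the bundle approximations. Section 3 states the modified algorithm, and Section 4 proves its convergence. Section 5 gives the counterexamples for the unmodified method. Section 6 concludes.

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $c^+(x)=\max\{c(x),0\}$, so that $h_x(x)=c^+(x)$. A symmetric positive definite matrix $M$ is fixed, and $\|y\|_M^2=\langle y,My\rangle$.

## 2 Bundle method

We keep the index $x$ of the improvement function separate from the center $z$ of the regularization. Put

$$H_x(z)=\min_y\Big\{h_x(y)+\frac12\|y-z\|_M^2\Big\},\qquad \Gamma(x)=c^+(x)-H_x(x).$$

We call $\Gamma$ the proximal gap.

**Theorem 2.1** *The function $\Gamma$ is nonnegative and lower semicontinuous. If $\Gamma(x)=0$, then $x$ solves Problem* (1).

*Proof* We have

$$\Gamma(x)=\sup_y\Big\{c^+(x)-h_x(y)-\frac12\|y-x\|_M^2\Big\}. \tag{2}$$

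This is a supremum of continuous functions of $x$, so it is lower semicontinuous. Taking $y=x$ gives $\Gamma(x)\geqslant0$.

Suppose that $x$ does not solve (1). If $c(x)>0$, let $w=x$. Otherwise let $w$ be a feasible point with $f(w)<f(x)$. In both cases $c(w)\leqslant c^+(x)$ and $f(w)-f(x)<c^+(x)$. Move $w$ slightly towards $\hat x$. By convexity of $c$ and continuity of $f$, we obtain a point $y$ with $\eta:=c^+(x)-h_x(y)>0$. Inserting $x+t(y-x)$ in (2) and using the convexity of $h_x$ gives

$$\Gamma(x)\geqslant t\eta-\frac{t^2}{2}\|y-x\|_M^2>0$$

for small $t>0$. □

A *model* of $h_x$ is a maximum $\check h$ of finitely many affine minorants of $h_x$. Given a model and a center $z$, define, as in [4, 9],

$$a=\arg\min_y\Big\{\check h(y)+\frac12\|y-z\|_M^2\Big\},\qquad d=a-z,$$

$$\check H=\check h(a)+\frac12\|d\|_M^2,\qquad \hat H=h_x(a)+\frac12\|d\|_M^2,\qquad \varepsilon=\hat H-\check H.$$

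When the pair $(x,z)$ must be shown, we write $a_x(z)$, $d_x(z)$, $\check H_x(z)$ and $\varepsilon_x(z)$. These quantities also depend on the model.

**Lemma 2.1** *For every model and every $y\in\mathbb R^n$,*

$$\check H+\frac12\|y-a\|_M^2\leqslant h_x(y)+\frac12\|y-z\|_M^2. \tag{3}$$

*Moreover, $\check H\leqslant H_x(z)\leqslant\hat H$.*

*Proof* Optimality of $a$ gives $-Md\in\partial\check h(a)$. Hence the aggregate function $\ell(y)=\check h(a)-\langle Md,y-a\rangle$ satisfies $\ell\leqslant\check h\leqslant h_x$. Expanding the square gives

$$\ell(y)+\frac12\|y-z\|_M^2=\check H+\frac12\|y-a\|_M^2, \tag{4}$$

and (3) follows. The last assertion follows from (3) and the definition of $H_x(z)$. □

The *cut* at a point $w$ is the affine minorant $h_x(w)+\langle g,\cdot-w\rangle$. Here $g$ is the oracle's subgradient of $f$ at $w$ if $f(w)-f(x)\geqslant c(w)$, and that of $c$ otherwise.

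The *inner loop at $(x,z)$* starts from any model $\check h_1$. After computing $a_j$ from $\check h_j$, it chooses a model $\check h_{j+1}$ that dominates both the aggregate $\ell_j$ and the cut at $a_j$. One may simply add the new cut to $\check h_j$, or compress the bundle. The next lemma is the classical null-step argument (see, e.g., [1]). It is needed only to show that the algorithm is well defined.

**Lemma 2.2** *If the inner loop is run indefinitely, then $\varepsilon_j\to0$.*

*Proof* By (4) and $\check h_{j+1}\geqslant\ell_j$, and by (3) with $y=z$,

$$\check H_j+\frac12\|a_{j+1}-a_j\|_M^2\leqslant\check H_{j+1},\qquad \check H_j+\frac12\|z-a_j\|_M^2\leqslant h_x(z).$$

Thus $\{\check H_j\}$ is nondecreasing and bounded, $\{a_j\}$ is bounded, and $a_{j+1}-a_j\to0$. Let $L$ be a Lipschitz constant of $h_x$ on an open ball containing all $a_j$. The cut at $a_j$, with slope $g_j$, gives

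$$0\leqslant\varepsilon_{j+1}\leqslant h_x(a_{j+1})-h_x(a_j)-\langle g_j,a_{j+1}-a_j\rangle\leqslant2L\|a_{j+1}-a_j\|\to0.\qquad\square$$

## 3 Specific algorithm

**Algorithm 3.1** Modified infeasible quasi-Newton bundle method.

**Step 1** (Initialization) Choose $\sigma\in(0,\frac12)$, $\rho\in(0,1)$, $C>0$, and positive numbers $\delta_k$ with $\sum_k\delta_k<\infty$. Choose any $x^0\in\mathbb R^n$ and a symmetric positive definite matrix $B_0$. Set $k=0$.

**Step 2** (Search direction) Run the inner loop at $(x^k,x^k)$ until

$$\varepsilon\leqslant\delta_k\min\{\|d\|_M^2,\,C\}. \tag{5}$$

Denote its output by $a^k,d^k,\check H_k,\hat H_k$, and put $G^k=-Md^k$. If $G^k=0$, stop. Otherwise set $s^k=-B_k^{-1}G^k$.

**Step 3** (Line search) For $\tau=1,\rho,\rho^2,\ldots$, put $z=x^k+\tau s^k$ and run the inner loop at $(x^k,z)$ until

$$\varepsilon_{x^k}(z)\leqslant\delta_{k+1}\min\{\|d_{x^k}(z)\|_M^2+\|d^k\|_M^2,\,C\}. \tag{6}$$

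Let $z^k$ be the first trial point for which

$$\check H_{x^k}(z)\leqslant\hat H_k+\sigma\tau\langle s^k,G^k\rangle. \tag{7}$$

Set $x^{k+1}=z^k$ if $h_{x^k}(z^k)\leqslant\hat H_k$, and $x^{k+1}=a_{x^k}(z^k)$ otherwise.

**Step 4** (Matrix update) Once $G^{k+1}$ has been computed as in Step 2, put $\Delta x^k=x^{k+1}-x^k$ and $\Delta y^k=G^{k+1}-G^k$. If $\langle\Delta x^k,\Delta y^k\rangle>0$, choose a symmetric positive definite $B_{k+1}$ with $B_{k+1}\Delta x^k=\Delta y^k$, for instance by the BFGS formula. Otherwise set $B_{k+1}=M$. Continue with iteration $k+1$.

**Note 1** Algorithm 3.1 of [9] differs only in Step 3. As printed, its step is the following.

> **Step 3a** Run the inner loop at $(z,z)$ until $\varepsilon\leqslant\delta_{k+1}\min\{\|d\|_M^2,C\}$. Accept the first trial point $z=x^k+\tau s^k$ with $\check H_z(z)\leqslant\hat H_k+\sigma\tau\langle s^k,G^k\rangle$, and set $x^{k+1}=z$.

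Note 2 of [9] says that the objective of the subproblem stays unchanged during the search. This suggests a second reading.

> **Step 3b** Proceed as in Step 3a, but run the inner loop at $(x^k,z)$ and test $\check H_{x^k}(z)$ in place of $\check H_z(z)$.

**Note 2** The essential difference between Steps 3 and 3b is the last sentence of Step 3. The tolerance (6) is also looser than that of Step 3b. This ensures that the inner loop ends even when a trial point minimizes $h_{x^k}$. Any evaluation that meets the tolerance of Step 3b also meets (6).

## 4 Global convergence analysis

We first check that the algorithm can be carried out.

**Theorem 4.1** *If the inner loop in Step* 2 *does not end, or ends with $G^k=0$, then $x^k$ solves Problem* (1). *Otherwise Step* 3 *ends after finitely many inner iterations.*

*Proof* If (5) never holds, then $\delta_k\min\{\|d_j\|_M^2,C\}<\varepsilon_j\to0$. So $d_j\to0$ and $\check H_j=\hat H_j-\varepsilon_j\to c^+(x^k)$. If $G^k=0$, then $d^k=0$, and (5) gives $\check H_k=\hat H_k=c^+(x^k)$. In both cases Lemma 2.1 gives $\Gamma(x^k)=0$, and Theorem 2.1 applies.

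Now let $G^k\ne0$. The right side of (6) is at least $\delta_{k+1}\min\{\|d^k\|_M^2,C\}>0$, so each inner loop ends by Lemma 2.2. Taking $y=a^k$ in (3) gives

$$\check H_{x^k}(z)\leqslant h_{x^k}(a^k)+\frac12\|d^k-\tau s^k\|_M^2=\hat H_k+\tau\langle s^k,G^k\rangle+\frac{\tau^2}{2}\|s^k\|_M^2.$$

Since $\langle s^k,G^k\rangle<0$ and $\sigma<1$, inequality (7) holds for all small $\tau>0$. □

The convergence proof rests on one estimate.

**Lemma 4.1** *If $\delta_k,\delta_{k+1}\leqslant\frac18$, then*

$$h_{x^k}(x^{k+1})\leqslant c^+(x^k)-\gamma_k,\qquad\text{where}\quad\gamma_k=\frac12\Gamma(x^k)+\frac38\|x^{k+1}-z^k\|_M^2. \tag{8}$$

*Proof* Put $w=x^{k+1}-z^k$. We claim that

$$h_{x^k}(x^{k+1})+\frac38\|w\|_M^2\leqslant\hat H_k+\frac18\|d^k\|_M^2. \tag{9}$$

In the first alternative of Step 3, $w=0$ and $h_{x^k}(x^{k+1})\leqslant\hat H_k$. In the second, $w=d_{x^k}(z^k)$, and (6) and (7) give

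$$h_{x^k}(x^{k+1})+\frac12\|w\|_M^2=\check H_{x^k}(z^k)+\varepsilon_{x^k}(z^k)\leqslant\hat H_k+\frac18\|w\|_M^2+\frac18\|d^k\|_M^2.$$

This proves (9).

By (5), the right side of (9) is at most $\check H_k+\frac14\|d^k\|_M^2$. By (3) with $y=z=x^k$, we have $\frac12\|d^k\|_M^2\leqslant c^+(x^k)-\check H_k$. Therefore

$$\check H_k+\frac14\|d^k\|_M^2\leqslant\frac12\big(c^+(x^k)+\check H_k\big)\leqslant\frac12\big(c^+(x^k)+H_{x^k}(x^k)\big)=c^+(x^k)-\frac12\Gamma(x^k).\qquad\square$$

**Theorem 4.2** *Let $f,c:\mathbb R^n\to\mathbb R$ be convex and let Slater's condition hold. Suppose that Algorithm* 3.1 *generates an infinite sequence $\{x^k\}$. Then every cluster point of $\{x^k\}$ solves Problem* (1).

*Proof* Since $\delta_k\to0$, inequality (8) holds for all $k$ from some $k_0$ on.

If $x^k$ is feasible for some $k\geqslant k_0$, then (8) gives $c(x^{k+1})\leqslant0$ and $f(x^{k+1})\leqslant f(x^k)-\gamma_k$. By induction, the same holds at every later index. If no such $k$ exists, then (8) gives $c(x^{k+1})\leqslant c(x^k)-\gamma_k$ for all $k\geqslant k_0$. Thus one of the two functions $\varphi\in\{f,c\}$ satisfies

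$$\varphi(x^{k+1})\leqslant\varphi(x^k)-\gamma_k\qquad\text{for all large }k. \tag{10}$$

Let $\bar x$ be a cluster point. The sequence $\{\varphi(x^k)\}$ is eventually nonincreasing and has a subsequence tending to $\varphi(\bar x)$, so it converges. Hence $\gamma_k\to0$, and so $\Gamma(x^k)\to0$. By Theorem 2.1, $\Gamma(\bar x)=0$ and $\bar x$ solves (1). □

**Note 3** The proof uses neither differentiability of the regularization nor error bounds for approximate gradients. It requires no analysis of small step sizes and no convergent subsequence of directions. The matrices enter only through $\langle s^k,G^k\rangle\leqslant0$, so the theorem holds for any positive definite $B_k$, bounded or not. Summability of $\{\delta_k\}$ can be replaced by $\delta_k\leqslant\frac18$ for large $k$.

**Note 4** Suppose that $f$ is bounded below, as in the Assertion. Then $\{\varphi(x^k)\}$ in (10) is bounded below in both cases, because $c(x^k)>0$ in the second. It follows that $\sum_k\|x^{k+1}-z^k\|_M^2<\infty$. The corrections made in Step 3 therefore tend to zero, and every cluster point of the quasi-Newton points $z^k$ also solves (1).

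## 5 Convergence analysis of the unmodified method

The analysis in [9] treats $x\mapsto H_x(x)$ as a convex function with gradient $M(x-p(x))$, where $p(x)$ is the minimizer defining $H_x(x)$. The corresponding properties hold for $z\mapsto H_x(z)$ with $x$ fixed, but they fail when the index moves with the center. Indeed, on the feasible set $H_x(x)=-\Gamma(x)\leqslant0$, with equality at the solutions. So Step 3a tries to decrease a function that is *maximized* at the solutions over that set.

The resulting obstruction does not depend on the choice of bundles or matrices.

**Theorem 5.1** *Let the optimal value $f^*$ of Problem* (1) *be finite. Let $x^0$ be feasible and not optimal, and let $\{\delta_k\}$ be so small that*

$$\eta:=\Gamma(x^0)-2C\sum_k\delta_k>0.$$

*Then every iterate of the method with Step* 3a *satisfies $f(x^k)\geqslant f^*+\eta$. In particular, no cluster point is optimal.*

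*Proof* As in [9, Lemma 4.1], the accuracy tests, the acceptance test and Lemma 2.1 give

$$H_{x^{k+1}}(x^{k+1})\leqslant\hat H_k+C\delta_{k+1}\leqslant H_{x^k}(x^k)+C(\delta_k+\delta_{k+1}).$$

Since $H_{x^0}(x^0)=-\Gamma(x^0)$, we get $H_{x^k}(x^k)\leqslant-\eta$ for all $k$. Hence some $y$ satisfies $h_{x^k}(y)\leqslant-\eta$. This $y$ is feasible, so $f^*\leqslant f(y)\leqslant f(x^k)-\eta$. □

To refute the Assertion we must also exhibit an infinite run with bounded matrices. In the next two theorems, each inner loop starts from the cut at its center and keeps all cuts.

**Theorem 5.2** *Let $n=1$, $f(x)=x^2$, $c(x)=x^2-1$ and $M=C=B_0=x^0=1$. Put*

$$q_k=4^{-k-2},\qquad\delta_k=\frac{9q_k^2}{(1-q_k)^2}.$$

*For any $\sigma\in(0,\frac12)$ and $\rho\in(0,1)$, the method with Step* 3a *generates an infinite sequence with $B_k=1$ for all $k$ and $\lim_kx^k\geqslant\frac{239}{240}$. Since the unique solution is $0$, the Assertion is false.*

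*Proof* We first compute the inner loop at $(x,x)$ for $0<x\leqslant1$. Here $h_x(y)=y^2-x^2$, and the cuts are its tangents. Two tangents meet above the midpoint of their points of contact. Put

$$b_j=\frac13+\frac23\Big(-\frac12\Big)^j,\qquad j\geqslant-1.$$

The initial cut is at $b_0x=x$. It produces $a=b_{-1}x=-x$ with $\varepsilon=d^2$, which fails the accuracy test.

Let $j\geqslant1$ and $t=(-\frac12)^j$, and suppose that the cuts at $b_{-1}x,\ldots,b_{j-1}x$ are present. The points $b_{j-2}x$ and $b_{j-1}x$ are adjacent among these, so the model has a kink at their midpoint $b_jx$. The slopes on the two sides are $(\frac23+\frac{16}3t)x$ and $(\frac23-\frac83t)x$. Since $x-b_jx=(\frac23-\frac23t)x$ lies between them, the next point is $a=b_jx$. At this point

$$-d=\tfrac23(1-t)x,\qquad\varepsilon=4t^2x^2,\qquad\hat H=-\tfrac23(1-t^2)x^2,\qquad\check H=-\tfrac23(1+5t^2)x^2. \tag{11}$$

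We have $d^2\leqslant1=C$. The ratio $\varepsilon/d^2=9/((-2)^j-1)^2$ equals $1$ for $j=1,2$ and then decreases strictly. With tolerance $\delta_k$, the loop therefore stops exactly at $j=2k+4$, where $t=q_k$.

Now suppose that $0<x^k\leqslant1$ and $B_k=1$. The trial points are $z=(1-\theta)x^k$, where $\theta=\frac23(1-q_k)\tau\in(0,\frac23)$. By (11), the acceptance test reads

$$(1+5q_{k+1}^2)(1-\theta)^2\geqslant1-q_k^2+\sigma\theta(1-q_k).$$

It holds for small $\theta$, so the search ends. Since $5q_{k+1}^2\leqslant q_k^2$, the accepted $\theta$ satisfies

$$(1-\theta)^2\geqslant\frac{1-q_k^2}{1+q_k^2}\geqslant(1-q_k^2)^2,$$

and so $\theta\leqslant q_k^2$. Then $\Delta x^k<0$, while

$$\Delta y^k=\frac23x^k\Big[\Big(1-\frac{q_k}4\Big)(1-\theta)-(1-q_k)\Big]\geqslant\frac23x^k\Big(\frac34q_k-q_k^2\Big)>0.$$

Step 4 therefore sets $B_{k+1}=M=1$, and the induction continues. The sequence $\{x^k\}$ decreases, and

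$$x^k\geqslant\prod_{i\geqslant0}(1-q_i^2)\geqslant1-\sum_{i\geqslant0}q_i^2=\frac{239}{240}.$$

Finally, $f$ and $c$ are bounded below, $c(0)<0$ and $\sum_k\delta_k<\infty$. All hypotheses of the Assertion thus hold. □

Fixing the index during the line search is not enough either.

**Theorem 5.3** *Let $n=2$, $M=I$, $0<\sigma\leqslant\frac18$, and*

$$f(u,v)=\max\{2u,\ v,\ 14-6u-6v\},\qquad c(u,v)=\max\{-2-u-v,\ -6\}.$$

*For sufficiently small $\{\delta_k\}$, the method with Step* 3b *has a run in which $\{x^k\}$ and $\{B_k\}$ have period three and no iterate is optimal. Hence the Assertion also fails under this reading.*

*Proof* We have $c\geqslant-6$ and $c(0,0)<0$. Averaging the three pieces of $f$ with weights $\frac3{10},\frac6{10},\frac1{10}$ gives $f\geqslant\frac75$. Consider the following data, with indices taken modulo $3$.

| $k$ | $x^k$ | $f(x^k)$ | $p^k$ | $G^k=x^k-p^k$ | $H_{x^k}(x^k)$ | $4B_k$ |
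|---|---|---|---|---|---|---|
| 0 | $(4,0)$ | $8$ | $(2,0)$ | $(2,0)$ | $-2$ | $\begin{pmatrix}3&1\\1&1\end{pmatrix}$ |
| 1 | $(0,4)$ | $4$ | $(0,3)$ | $(0,1)$ | $-\frac12$ | $\begin{pmatrix}2&0\\0&1\end{pmatrix}$ |
| 2 | $(0,0)$ | $14$ | $(1,1)$ | $(-1,-1)$ | $-3$ | $\begin{pmatrix}1&1\\1&2\end{pmatrix}$ |

For $k=0,1,2$ respectively, the affine pieces $2u-8$, $v-4$ and $-2-u-v$ of $h_{x^k}$ are active at $p^k$. Their gradients are $x^k-p^k$. Thus $p^k$ is the exact proximal point, and $H_{x^k}(x^k)$ has the listed value.

Let the oracle return gradients of active affine pieces. At the six pairs $(x^k,x^k)$ and $(x^k,x^{k+1})$, every model is then a maximum of some of the five pieces of $h_{x^k}$. So $\varepsilon$ takes only finitely many values. Choose a summable sequence $\{\delta_k\}$ with every $C\delta_k$ smaller than all the positive ones. Each inner loop then stops exactly when $\varepsilon=0$, and this occurs because a step with $\varepsilon>0$ adds a new piece. By Lemma 2.1, all evaluations are exact.

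The listed matrices are positive definite, and multiplication shows that

$$B_k(x^{k+1}-x^k)=-G^k,\qquad B_{k+1}(x^{k+1}-x^k)=G^{k+1}-G^k.$$

Thus $s^k=x^{k+1}-x^k$ and $\langle\Delta x^k,\Delta y^k\rangle>0$, so Step 4 permits the listed $B_{k+1}$.

It remains to check that $\tau=1$ is accepted. The values of $\langle s^k,G^k\rangle$ are $-8,-4,-4$, and

$$\begin{aligned}
H_{x^0}(x^1)&\leqslant h_{x^0}(0,4)=-4\leqslant-2-8\sigma,\\
H_{x^1}(x^2)&\leqslant h_{x^1}(1,1)+1=-1\leqslant-\tfrac12-4\sigma,\\
H_{x^2}(x^0)&\leqslant h_{x^2}(4,0)=-6\leqslant-3-4\sigma.
\end{aligned}$$

The run therefore cycles. The point $(1,1)$ is feasible and has $f(1,1)=2$, so none of the three iterates is optimal. □

## 6 Conclusions

The global convergence theorem of [9] fails for the printed line search, and also when the improvement function is held fixed during the search. Its conclusion holds for the modified Step 3, which adds a proximal safeguard to the latter version. For finite convex functions satisfying Slater's condition, the proof consists of the descent estimate (8) and the properties of the proximal gap in Theorem 2.1. It needs no lower bounds on $f$ or $c$ and no bounds on the quasi-Newton matrices. We make no claim about rates of convergence or about the results of [9, Section 5] on BFGS updates.

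## References

1. Correa R, Lemaréchal C. Convergence of some algorithms for convex minimization. Math Program, 1993, 62: 261–275
2. Díaz M, Grimmer B. Optimal convergence rates for the proximal bundle method. SIAM J Optim, 2023, 33(2): 424–454
3. Kiwiel K C. Methods of Descent for Nondifferentiable Optimization. Lecture Notes in Math, Vol 1133. Berlin: Springer-Verlag, 1985
4. Mifflin R, Sun D F, Qi L Q. Quasi-Newton bundle-type methods for nondifferentiable convex optimization. SIAM J Optim, 1998, 8(2): 583–603
5. Polak E, He L. Unified steerable phase I–phase II method of feasible directions for semi-infinite optimization. J Optim Theory Appl, 1991, 69: 83–107
6. Polak E, Trahan R, Mayne D Q. Combined phase I–phase II methods of feasible directions. Math Program, 1979, 17: 61–73
7. Sagastizábal C, Solodov M. An infeasible bundle method for nonsmooth convex constrained optimization without a penalty function or a filter. SIAM J Optim, 2005, 16(1): 146–169
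8. Sempere G M, de Oliveira W, Royset J O. A proximal-type method for nonsmooth and nonconvex constrained minimization problems. arXiv:2407.07471, 2024
9. Shen J, Guo F F, Pang L P. Convergence analysis of an infeasible quasi-Newton bundle method for nonsmooth convex programming. Front Math China, 2023, 18(5): 367–380
10. Stella L, Themelis A, Patrinos P. Forward-backward quasi-Newton methods for nonsmooth optimization problems. Comput Optim Appl, 2017, 67(3): 443–487
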